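# The cost of Gaussian disturbances in causal discovery of linear acyclic models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear acyclic causal model is identifiable up to its distribution-equivalence pattern, whatever mixture of Gaussian and non-Gaussian disturbances it has (Hoyer et al. 2008). The method proposed with that result enumerates a whole equivalence class of graphs, and its authors asked how it could be made to scale. We show that, for $n$ variables of which at most $g$ have Gaussian disturbances, the answer is governed by $\binom{n}{\lfloor g/2\rfloor}$. Under inverse-polynomial margins of faithfulness and non-Gaussianity, we give an algorithm that recovers the pattern from polynomially many observations in this much time, up to a polynomial factor. It needs neither sparsity nor conditions on cumulants. We then construct models on which every statistical query algorithm needs as many queries, up to a polynomial factor, to orient even one edge. This holds even if the covariance matrix and the d-separation-equivalence pattern are known.

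## 1 INTRODUCTION

Observational data can reveal much of the causal structure of a linear system. Covariances determine the graph up to d-separation-equivalence (Spirtes et al. 1993), and non-Gaussian disturbances determine it completely (Shimizu et al. 2006). Hoyer et al. (2008) settled what is identifiable in between, when an unknown subset of the disturbances is Gaussian. Their method, `PClingam`, scores every graph in a d-separation-equivalence class, which may have $n!$ members. They suggested local search as a faster alternative, and left open how badly it would suffer from local maxima.

We determine how far the method can be improved by any procedure that works from approximate averages over the data. Up to polynomial factors, the optimal cost with $g$ Gaussian disturbances is $\binom{n}{\lfloor g/2\rfloor}$. The factor one half arises because a causal order has two ends. A learner can advance from either end, guessing the Gaussian variables that stand in its way, and at least one end has no more than half of them. Conversely, we show that half of them at each end suffice to hide all the other variables, however numerous.

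Section 2 specifies the models and Section 3 reviews earlier work. Section 4 states the two bounds. Section 5 presents the algorithm, and Section 6 the models on which it is optimal. Sections 7 and 8 give open questions and a summary. All proofs are in the Appendix.

## 2 LINEAR MODELS

Let $G$ be a directed acyclic graph (DAG) on $\{1,\dots,n\}$, with $n\ge2$. We write $\mathrm{pa}(y)$, $\mathrm{an}(y)$ and $\mathrm{de}(y)$ for the parents, ancestors and descendants of $y$. None of these sets contains $y$. For $0\le g\le n$ and $0<\lambda\le1/2$, the class $\mathcal M(n,g,\lambda)$ consists of the models with the following properties.

1. The data vector $\mathbf x$ satisfies
$$x_i=\sum_{j\in \mathrm{pa}(i)}b_{ij}x_j+e_i, \tag{1}$$
with independent, zero-mean disturbances $e_i$. We write $\varepsilon_i$ for $e_i$ scaled to unit variance.

2. The covariance matrix $\Sigma$ of $\mathbf x$ has its eigenvalues in $[\lambda,1/\lambda]$, and $E|\varepsilon_i|^3\le1/\lambda$ for all $i$.

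3. If $i$ and $j$ are d-connected given $S$, their partial correlation satisfies $|\rho(i,j\mid S)|\ge\lambda$.

4. At most $g$ of the $\varepsilon_i$ are Gaussian. Every other one satisfies $\sup_t|P(\varepsilon_i\le t)-\Phi(t)|\ge\lambda$, where $\Phi$ is the standard normal distribution function.

Property 3 is strong faithfulness (Zhang and Spirtes 2003). In the other direction, d-separation implies zero partial correlation for any disturbances, because partial correlations depend only on $\Sigma$. Property 4 ensures that a Kolmogorov–Smirnov test would recognize a non-Gaussian disturbance from $O(\lambda^{-2})$ direct observations of it. For brevity, we call a *node* Gaussian if its disturbance is. Throughout, $h=\lfloor g/2\rfloor$.

The target is the *distribution-equivalence pattern* of Hoyer et al. (2008, Definition 4). It is obtained from the d-separation-equivalence pattern by orienting, as in $G$, every edge at a non-Gaussian node, and then applying the rules of Meek (1995).

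As an example, take a complete DAG with the causal order

$$\bigcirc\;\bigcirc\;\square\;\square\;\square\;\square\;\bigcirc\;\bigcirc$$

where circles are Gaussian nodes and squares are non-Gaussian ones. Here $g=4$ and $h=2$. Covariances orient no edge. The distribution-equivalence pattern orients every edge except the one between the first two nodes and the one between the last two. The hard models of Section 6 have this shape.

## 3 EXISTING METHODS

The closest earlier result is that of Cai et al. (2024). Given the d-separation-equivalence pattern, they generically recover the distribution-equivalence pattern with polynomially many tests of Gaussianity and independence. This presumes that the tests answer correctly, even when the departure from the null hypothesis is exponentially small. It therefore does not bound the cost of learning from a sample of polynomial size. The d-separation-equivalence pattern must also be found first. Franquesa Monés et al. (2026) do this with $n^{O(s)}$ conditional independence tests, where $s$ is the size of its largest undirected clique.

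More is known when at most one disturbance is Gaussian. DirectLiNGAM removes sources one at a time (Shimizu et al. 2011), and Wang and Drton (2020) give finite-sample guarantees for a method of this kind under conditions on higher moments. Laplante et al. (2026) avoid a choice of contrast function by scoring residuals with their Wasserstein distance to the Gaussian. They maximize the score exactly by a dynamic program over all $2^n$ subsets, and also study a greedy variant.

Our algorithm borrows three ideas. Comparing two regressions by the total non-Gaussianity of regressor and residual is due to Hyvärinen and Smith (2013). Searching from both ends of the causal order was used by Tashiro et al. (2014) to cope with confounders. Our measure of non-Gaussianity is a Fourier metric of Gabetta et al. (1995), whose contraction under convolution is classical.

Our lower bound uses the statistical query model (Kearns 1998) and the correlation method (Feldman et al. 2017). Hiding a non-Gaussian direction among Gaussian ones is the technique of Diakonikolas et al. (2017), and periodic perturbations of a Gaussian serve this purpose in Bruna et al. (2021). The usual statistical query argument needs many nearly orthogonal hidden directions or subspaces. Here the hidden directions must be regression residuals, and they span a subspace of dimension $n-g$. Any two such subspaces share at least $n-2g$ dimensions, so a different construction is needed.

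## 4 THE COMPLEXITY OF DISCOVERY

We first specify how an algorithm sees the data.

**Definition 1** *A statistical query of tolerance $\tau$ is a measurable function $q:\mathbb R^n\to[-1,1]$. Any number within $\tau$ of $E\,q(\mathbf x)$ is a valid answer. A statistical query algorithm accesses the model only through such queries. It may be adaptive and randomized, and its guarantee must hold for all valid answers.*

A tolerance of order $N^{-1/2}$ corresponds to averaging over $N$ observations. Running times count arithmetic operations and evaluations of elementary functions.

**Theorem 1** *There are an absolute constant $C$ and an algorithm which, given $n$, $g$ and $\lambda$, finds the distribution-equivalence pattern and the non-Gaussian nodes of every model in $\mathcal M(n,g,\lambda)$. It uses queries of tolerance $(\lambda/n)^C$, and its running time and number of queries are at most*
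$$\binom nh\,(n/\lambda)^C .$$
*Run instead on $N=\lceil(n/\lambda)^C\log(2/p)\rceil$ independent observations, it succeeds with probability at least $1-p$ in time at most $\binom nh(n/\lambda)^CN$.*

Our main result is that the binomial coefficient is necessary.

**Theorem 2** *Let $0\le g\le n-1$ and $\lambda\le10^{-5}n^{-10}$. The class $\mathcal M(n,g,\lambda)$ contains a family of models with complete DAGs, exactly $g$ Gaussian nodes, and a common covariance matrix, for which the following holds. Suppose that a statistical query algorithm of tolerance $\tau$ outputs, for each model in the family and with probability at least $2/3$, a pair $(k,l)$ such that $k\to l$ is an edge. Then its worst-case number of queries is at least*
$$\frac{\tau^2}{12}\binom nh .$$

Every pattern in the family has a directed edge, so the bound applies to learning the pattern. Knowing $\Sigma$ or the d-separation-equivalence pattern does not help, since all members share them.

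For $\lambda=10^{-5}n^{-10}$, or any smaller inverse polynomial, the two theorems match up to a polynomial in $n$ whose degree does not depend on $g$. In this regime:

- For fixed $g$, the optimal number of queries is $n^{g/2\pm O(1)}$.
- Polynomially many queries of inverse-polynomial tolerance suffice if and only if $g$ stays bounded.
- With a single non-Gaussian node, the optimal number is $2^n$ up to polynomial factors.

Polynomially many observations suffice in all these cases, so the obstacle is not a lack of information.

## 5 A TWO-SIDED SEARCH

We treat linear combinations of the $x_i$ as vectors, with covariance as the inner product. The $\varepsilon_i$ then form an orthonormal basis.

**Definition 2** *For $y\notin S$, let $r(y,S)$ be the residual of the least-squares regression of $x_y$ on $(x_k)_{k\in S}$, scaled to unit variance. We call it a candidate with root $y$. Its support is the set of nodes whose variables have non-zero coefficients in it.*

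Dropping regressors with zero coefficients does not change a residual. A candidate is therefore determined by its root and support, and we store it in that form. By (1),
$$r(y,S)=\varepsilon_y\quad\text{whenever } \mathrm{pa}(y)\subseteq S\text{ and }S\cap\mathrm{de}(y)=\emptyset. \tag{2}$$
We call $\varepsilon_1,\dots,\varepsilon_n$ the *true* candidates.

**Lemma 1** *(a) Every coefficient of $r(y,S)$, and every covariance $\langle r(y,S),x_k\rangle$, is either zero or at least $\lambda^{3/2}$ in absolute value. For $k\in S$, the coefficient of $x_k$ is non-zero exactly when $y$ and $k$ are d-connected given $S\setminus\{k\}$. For $k\notin S\cup\{y\}$, the covariance is non-zero exactly when they are d-connected given $S$.*

*(b) Candidates $v,w$ that differ in root or support satisfy $1-\langle v,w\rangle^2\ge\lambda^4/2$.*

We measure the non-Gaussianity of a standardized variable $w$ by
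$$D(w)=\sup_{t>0}\;t^{-5/2}\left|E\,e^{itw}-e^{-t^2/2}\right|. \tag{3}$$
Put
$$\Delta=\lambda^4/100,\qquad \theta=\lambda^2/(4n),\qquad \eta=\theta^2\Delta/300 .$$

**Lemma 2** *$D$ is finite on unit-variance combinations of the $x_i$. If $u,v$ are independent such combinations and $a^2+b^2=1$, then*
$$D(au+bv)\le|a|^{5/2}D(u)+|b|^{5/2}D(v).$$
*Every non-Gaussian node $y$ has $D(\varepsilon_y)\ge\Delta$.*

For distinct candidates $v,w$ with $c=\langle v,w\rangle$, let
$$J(v,w)=D(v)+D\!\left(\frac{w-cv}{\sqrt{1-c^2}}\right). \tag{4}$$

In the rest of this section we assume that the zeros in Lemma 1(a) are identified correctly. We also assume that each inner product of candidates and each value of $D$ has one fixed estimate, with error at most $\eta$. The proof of Theorem 1 shows how to arrange this.

**Definition 3** *Distinct candidates $v,w$ conflict if the estimate of $|\langle v,w\rangle|$ is at least $\theta$. In that case $v$ beats $w$ if the estimate of $J(v,w)$ exceeds that of $J(w,v)$. A candidate $v$ is prominent if the estimate of $D(v)$ is at least $\Delta/2$. A member of a pool of candidates is a survivor if it is prominent and beats every member with which it conflicts.*

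**Lemma 3** *In any pool:*

*(a) A true candidate is a survivor if and only if it is non-Gaussian.*

*(b) If $w$ is a survivor and $\varepsilon_y\ne w$ is in the pool, then $|\langle w,\varepsilon_y\rangle|\le2\theta$.*

*(c) There are at most $n$ survivors, and they can be found with $O(n)$ comparisons per member.*

By a *sorting* of a directed graph we mean a linear order of its nodes in which every edge that lies on no directed cycle points forward. One is obtained by ordering the strongly connected components topologically. The algorithm has three steps.

1. Start with an empty pool, and repeat the following round $n$ times.

   (a) Find the survivors. Build a graph $H_1$ with an edge $y\to k$ whenever a survivor with root $y\neq k$ is correlated with $x_k$. Build a graph $H_2$ with an edge $k\to y$ whenever a survivor with root $y\ne k$ has $k$ in its support. Choose a sorting of each graph.

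   (b) *From the top.* For every set $\Gamma$ of at most $h$ nodes, every prefix $P$ (possibly empty) of the sorting of $H_1$, and every $y\notin P\cup\Gamma$, add $r(y,P\cup\Gamma)$ to the pool.

   (c) *From the bottom.* For every set $\Gamma$ of at most $h$ nodes, let $\Gamma^*$ consist of $\Gamma$ and the nodes reachable from it in $H_2$. For every $j\notin\Gamma^*$, let $T$ be the set of nodes outside $\Gamma^*$ that precede $j$ in the sorting of $H_2$, and let $R$ be the support of $r(j,T)$. Add $r(y,R\setminus\{y\})$ to the pool for every $y\in R$.

2. Declare $i$ and $j$ non-adjacent if the pool contains some $r(i,S)$ with $j\notin S$ that is uncorrelated with $x_j$, or likewise with $i$ and $j$ exchanged. Record $S$ as a separating set. Orient each unshielded triple $i-k-j$ as a collider if $k$ is not in the recorded set, and apply Meek's rules.

3. Find the survivors once more and declare their roots non-Gaussian. At each such root, orient inwards the edges from the support of the survivor, and orient all other edges outwards. Apply Meek's rules and return the result.

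The algorithm never has to certify an individual candidate. False candidates may survive for many rounds and may create cycles in $H_1$ and $H_2$. The next lemma shows that they cannot stop progress from either end.

**Lemma 4** *Let $W$ be either $\mathrm{an}(y)$ or $\mathrm{de}(y)$, and suppose that $W$ contains at most $h$ Gaussian nodes. If a round starts with $\varepsilon_k$ in the pool for all $k\in W$, then it ends with $\varepsilon_y$ in the pool.*

The method is meant to establish the exponent, and its polynomial factor is large. It also relies on strong faithfulness, which is restrictive for dense graphs (Uhler et al. 2013). For the lower bound, that restriction only strengthens the conclusion.

## 6 HARD MODELS

We now construct the family of Theorem 2. Put
$$m=6n^3,\qquad \delta=\frac1{1800\,n^9},\qquad \gamma=\frac{4n}{\delta},\qquad \mu=\gamma e^{(1-\gamma^2)/2}.$$
The covariance matrix is built from an integer matrix in which signed sums rarely cancel.

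**Lemma 5** *There is a symmetric $n\times n$ matrix $A$, with zero diagonal and other entries in $\{1,\dots,m\}$, that has the following property. Take any $\ell\ge1$, any sequence of distinct nodes $j_1,\dots,j_\ell$, and any signs $\sigma_{j_1},\dots,\sigma_{j_\ell}$. Call a node $i$ outside the sequence exceptional if*
$$\sum_{u=k}^{\ell}\sigma_{j_u}A_{ij_u}=0\quad\text{for some }k\in\{1,\dots,\ell\}.$$
*Then there are at most $\ell-1$ exceptional nodes.*

Let $\Sigma=I+\delta A$, let $\phi$ be the standard normal density, and let
$$\psi(t)=\frac{\sin\gamma t-\mu\sin t}{1+\mu}.$$
The tiny second term only serves to centre the disturbances exactly.

A model $M_{\pi,\omega}$ is specified by an order $\pi$ of the nodes and signs $\omega\in\{\pm1\}^n$. Let $\mathbf a_j^{\pi}\cdot\mathbf x$ be the standardized residual, computed from $\Sigma$, of $x_j$ on its predecessors in $\pi$. We make these $n$ residuals independent, with the following laws.

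1. The first $h$ and the last $g-h$ nodes in $\pi$ have standard Gaussian residuals.

2. Each remaining node $j$, called a *middle* node, has a residual with density $\phi(t)\,(1+\omega_j\psi(t))$.

Up to reflection, all the non-Gaussian disturbances thus have the same smooth standardized density.

**Lemma 6** *For $\lambda\le10^{-5}n^{-10}$, each $M_{\pi,\omega}$ belongs to $\mathcal M(n,g,\lambda)$. It has covariance matrix $\Sigma$, and its DAG is the complete DAG with order $\pi$. Each non-Gaussian $\varepsilon_j$ is at total variation distance at least $1/5$ from $\mathcal N(0,1)$.*

Write $E_{\pi,\omega}$ for expectation under $M_{\pi,\omega}$, and $E_0$ for expectation under $\mathcal N(0,\Sigma)$.

**Lemma 7** *For every query $q$, the average of $(E_{\pi,\omega}\,q-E_0\,q)^2$ over all $\pi$ and $\omega$ is at most $1/\binom{n-1}{h}$.*

The idea is that a model differs from $\mathcal N(0,\Sigma)$ essentially only near the frequencies $\gamma\sum_j\sigma_j\mathbf a_j^\pi$, where $\sigma$ is a non-zero vector in $\{0,\pm1\}^n$ supported on the middle nodes. By Lemma 5, each such frequency nearly determines the set of successors of some middle node. That set has between $h$ and $n-1-h$ elements, so it is hard to guess.

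This bears on the local search question of Hoyer et al. (2008). Their score of a DAG is a function of the expected absolute values of its $n$ standardized residuals. After clipping, each of these is obtained to inverse-polynomial accuracy from one query. So any search that is guaranteed to succeed from scores of inverse-polynomial accuracy must evaluate $\binom nh/n^{O(1)}$ DAGs on this family, whatever neighbourhoods, restarts or annealing schedule it uses.

## 7 FUTURE WORK

Theorem 2 is unconditional, but it concerns statistical query algorithms only. We do not know whether an algorithm that manipulates individual observations can beat the exponent $g/2$.

The bounds match when $\lambda$ is a sufficiently small inverse polynomial, and we have not tried to optimize the power $n^{-10}$. It remains to find the exact cost when the margins are larger, and to find out how much of strong faithfulness the upper bound needs.

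## 8 SUMMARY

We have given an algorithm that learns everything identifiable about the graph of a strongly faithful linear acyclic model from polynomially many observations. With at most $g$ Gaussian disturbances it takes time $\binom{n}{\lfloor g/2\rfloor}$, up to a polynomial factor. A matching lower bound shows that no statistical query algorithm does better.

## APPENDIX

**Proof of Lemma 1:** Let $\mathrm{sd}(y\mid S)$ be the standard deviation of the unscaled residual. By Property 2 it lies in $[\lambda^{1/2},\lambda^{-1/2}]$. The coefficient of $x_y$ in $r(y,S)$ is $1/\mathrm{sd}(y\mid S)$. For $k\in S$ and $S'=S\setminus\{k\}$, the coefficient of $x_k$ is
$$-\rho(y,k\mid S')\cdot\frac{\mathrm{sd}(y\mid S')}{\mathrm{sd}(y\mid S)}\cdot\frac1{\mathrm{sd}(k\mid S')},$$
and the middle factor is at least 1. The covariance $\langle r(y,S),x_k\rangle$ equals $0$ for $k\in S$, equals $\mathrm{sd}(y\mid S)$ for $k=y$, and equals $\rho(y,k\mid S)\,\mathrm{sd}(k\mid S)$ otherwise. Property 3 now gives (a).

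If $v$ and $w$ have different supports, then $v\pm w$ has a coefficient of size at least $\lambda^{3/2}$, so $\|v\pm w\|^2\ge\lambda^4$. Otherwise the root $y$ of $v$ is a regressor in $w$. Then $\langle v\pm w,x_y\rangle\ge\lambda^{1/2}$, so $\|v\pm w\|\ge\lambda$. In both cases $2-2|\langle v,w\rangle|\ge\lambda^4$, which gives (b). ∎

**Proof of Lemma 2:** Put $d_w(t)=|Ee^{itw}-e^{-t^2/2}|$. Complex numbers of modulus at most 1 satisfy $|\prod z_k-\prod z_k'|\le\sum|z_k-z_k'|$. Hence, for independent standardized $u_k$ and $w=\sum a_ku_k$ with $\sum a_k^2=1$,
$$d_w(t)\le\sum_k d_{u_k}(|a_k|t).$$
This proves the stated inequality. Taylor's theorem gives $d_{\varepsilon_k}(t)\le(1/\lambda+2)t^3/6\le t^3/\lambda$. So every unit-variance combination $w$ satisfies
$$d_w(t)\le\min(t^3/\lambda,\,2), \tag{5}$$
and $D(w)$ is finite.

Esseen's smoothing inequality (Feller 1971, Section XVI.3) states that, for all $T>0$,
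$$\sup_t|P(w\le t)-\Phi(t)|\le\frac2\pi\int_0^T\frac{d_w(t)}t\,dt+\frac{24}{\pi\sqrt{2\pi}\,T}.$$
Take $w=\varepsilon_y$ and $T=8/\lambda$, and use $d_w(t)\le D(w)t^{5/2}$. This gives $\lambda\le47\lambda^{-5/2}D(\varepsilon_y)+\lambda/2$, so $D(\varepsilon_y)\ge\lambda^{7/2}/94\ge\Delta$. ∎

**Proof of Lemma 3:** We claim that if a true candidate $v$ conflicts with $w$, and at least one of the two is prominent, then $v$ beats $w$.

Let $c=\langle v,w\rangle$, $s=\sqrt{1-c^2}$ and $u=(w-cv)/s$. As $u$ is orthogonal to $v$, it is a combination of the other disturbances, and so is independent of $v$. We have
$$w=cv+su,\qquad (v-cw)/s=sv-cu.$$
Lemma 2 therefore gives $J(w,v)\le(|c|^{5/2}+s^{5/2})\,J(v,w)$. The conflict implies $|c|\ge\theta/2$, and Lemma 1(b) implies $s\ge\theta/2$. Thus
$$|c|^{5/2}+s^{5/2}\le\max(|c|,s)^{1/2}\le(1-\theta^2/4)^{1/4}\le1-\theta^2/16 .$$
In particular $J(v,w)\ge\max(D(v),D(w))$, which is at least $\Delta/4$ by prominence. It follows that
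$$J(v,w)-J(w,v)\ge\theta^2\Delta/64>4\eta .$$
The estimate of this difference has error at most $4\eta$, which proves the claim.

By Lemma 2, a true candidate is prominent exactly when it is non-Gaussian, so the claim gives (a). It also shows that a survivor cannot conflict with a different true candidate in the pool, Gaussian or not. This gives (b).

For (c), scan the prominent members while maintaining a list. If the current member beats all listed candidates with which it conflicts, delete these and insert it. Otherwise skip it. Every survivor is inserted and is never deleted. Listed candidates never conflict, so their inner products are at most $2\theta<1/n$ in absolute value. Any $n+1$ of them would have a strictly diagonally dominant Gram matrix, which is impossible in dimension $n$. So the list never has more than $n$ entries. Finally, check each entry against the whole pool. ∎

**Proof of Lemma 4:** Let $\Gamma$ be the set of Gaussian nodes in $W$. By Lemma 3, the survivors at the start of the round are of two kinds. The first kind are the $\varepsilon_k$ with $k\in W\setminus\Gamma$, all of which survive. Any other survivor $w$ is of the second kind, and satisfies
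$$|\langle w,\varepsilon_k\rangle|\le2\theta\quad\text{for all }k\in W. \tag{6}$$

*The case $W=\mathrm{an}(y)$.* For $k\in W$, the variable $x_k$ is a combination of the disturbances of $W$. A survivor $w$ of the second kind therefore has
$$|\langle w,x_k\rangle|\le2\theta\sqrt{n/\lambda}<\lambda^{3/2},$$
and this covariance is zero by Lemma 1(a). So every edge of $H_1$ that ends in $W$ comes from a survivor of the first kind. Such an edge starts in $W$ and leads from a node to one of its descendants in $G$. Hence no directed cycle of $H_1$ meets $W$.

Let $k\in W\setminus\Gamma$ and $l\in\{y\}\cup\mathrm{de}(y)$. A directed path from $k$ to $l$ d-connects them given $\mathrm{pa}(k)$. By Lemma 1(a), $H_1$ contains the edge $k\to l$. This edge lies on no cycle, so $k$ precedes $l$ in the sorting.

Let $P$ be the longest prefix that avoids $\{y\}\cup\mathrm{de}(y)$. We have shown that $P\supseteq W\setminus\Gamma$. So $P\cup\Gamma$ contains $\mathrm{pa}(y)$ and avoids $\{y\}\cup\mathrm{de}(y)$. By (2), Step 1(b) adds $\varepsilon_y$.

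*The case $W=\mathrm{de}(y)$.* We use the following fact twice.

(∗) If the support of a candidate $w$ meets $W$, then some $k$ in the intersection has $|\langle w,\varepsilon_k\rangle|\ge\lambda^2$.

To see this, let $k$ be the last node of the intersection in a causal order. Since $W$ is closed under taking descendants, no descendant of $k$ is in the support. Thus $\langle w,\varepsilon_k\rangle$ is the coefficient of $x_k$ times the standard deviation of $e_k$. Its size is at least $\lambda^{3/2}\lambda^{1/2}$.

Since $\lambda^2>2\theta$, (∗) and (6) show that the supports of survivors of the second kind avoid $W$. Hence the edges of $H_2$ with an endpoint in $W$ are exactly the edges of $G$ that end in $W\setminus\Gamma$. It follows that no directed cycle of $H_2$ meets $W$, and that $\Gamma^*\subseteq W$.

Consider a node $k\in W\setminus\Gamma^*$. It is non-Gaussian, so all its incoming edges in $G$ belong to $H_2$. Therefore all parents of $k$ lie outside $\Gamma^*$ and precede $k$ in the sorting of $H_2$.

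Let $F=\mathrm{pa}(y)\cup\{y\}$, a set disjoint from $W$ and hence from $\Gamma^*$. Let $j$ be its last member in the sorting, and let $T$ and $R$ be as in Step 1(c). Then $F\setminus\{j\}\subseteq T$.

We check that $R$ avoids $W$. If $k\in T\cap W$, we have just seen that $\mathrm{pa}(k)\subseteq T$. So $\varepsilon_k$ is a combination of the regressors of $r(j,T)$, and is orthogonal to $r(j,T)$. As $j\notin W$, (∗) gives $R\cap W=\emptyset$.

We check that $R$ contains $F$. It contains the root $j$. Any other $k\in F$ is either adjacent to $j$, or joined to it by a path $j\to y\leftarrow k$ with $y\in T\setminus\{k\}$. In both cases $j$ and $k$ are d-connected given $T\setminus\{k\}$, so $k\in R$ by Lemma 1(a).

By (2), $r(y,R\setminus\{y\})=\varepsilon_y$, and Step 1(c) adds it. ∎

**Proof of Theorem 1:** *Correctness.* Since $g\le2h+1$, each node has at most $h$ Gaussian ancestors or at most $h$ Gaussian descendants. If $y$ has the first property, so do its ancestors. By Lemma 4 and induction, $\varepsilon_y$ is then in the pool after $|\mathrm{an}(y)|+1\le n$ rounds. The same argument applies to descendants. So Step 1 ends with all true candidates in the pool.

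By Lemma 1(a), every set recorded in Step 2 d-separates its pair. Conversely, if $i$ and $j$ are non-adjacent, then one of them, say $j$, is not a descendant of the other, and $\varepsilon_i$ detects the non-adjacency. So Step 2 has the correct skeleton and valid separating sets. From these, the collider rule and Meek's rules yield the d-separation-equivalence pattern (Spirtes et al. 1993; Meek 1995).

A survivor $w$ in Step 3 that is not true would satisfy
$$1=\sum_y\langle w,\varepsilon_y\rangle^2\le4n\theta^2<1$$
by Lemma 3(b). So the survivors are exactly the non-Gaussian $\varepsilon_y$. The support of $\varepsilon_y$ is $\mathrm{pa}(y)\cup\{y\}$, so Step 3 returns the distribution-equivalence pattern.

*Number of estimates.* As $h\le n/2$, there are at most $(h+1)\binom nh$ sets $\Gamma$. The pool thus has $O(n^4)\binom nh$ members. By Lemma 3(c), the algorithm needs $n^{O(1)}\binom nh$ estimates and other operations.

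*Obtaining the estimates.* Below, "polynomial" means bounded by a fixed power of $n/\lambda$.

Minkowski's inequality gives $E|x_i|^3\le(n/\lambda)^{3/2}/\lambda$. Clipping $x_ix_j$ to $[-T,T]$ changes its mean by at most
$$T^{-1/2}E|x_ix_j|^{3/2}\le T^{-1/2}(n/\lambda)^{3/2}/\lambda .$$
So $n^2$ queries of inverse-polynomial tolerance give an estimate $\hat\Sigma$ of any prescribed inverse-polynomial accuracy.

Consider the coefficient vectors of candidates, their covariances with the $x_k$ and with each other, and the coefficient vectors of the residuals in (4). Each is computed from $\Sigma$ by a bounded number of matrix operations, square roots and divisions. The inverted matrices have eigenvalues at least $\lambda$. By Lemma 1(b), the radicands and divisors are at least $\lambda^4/2$. Substituting $\hat\Sigma$ therefore magnifies the error only polynomially. This gives the inner products, and it identifies the zeros in Lemma 1(a) by thresholding at $\lambda^{3/2}/2$. Errors do not accumulate over rounds, because each candidate is recomputed from its root and support.

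It remains to estimate $D(w)$ for $w=\mathbf a\cdot\mathbf x$ from an approximation $\hat{\mathbf a}$. By (5), the function maximized in (3) is at most $\eta/2$ outside $[t_0,t_1]$, where $t_0=(\eta\lambda/2)^2$ and $t_1=4/\eta$. On this interval it is Lipschitz with constant at most $7t_0^{-7/2}$. So it suffices to evaluate it to within $\eta/4$ on a grid of polynomial size. Replacing $\mathbf a$ by $\hat{\mathbf a}$ changes $Ee^{itw}$ by at most $t_1\lambda^{-1/2}\|\mathbf a-\hat{\mathbf a}\|_2$. The queries $\cos(t\,\hat{\mathbf a}\cdot\mathbf x)$ and $\sin(t\,\hat{\mathbf a}\cdot\mathbf x)$ at the grid points, with inverse-polynomial tolerance, thus give $D(w)$ to within $\eta$.

*Observations.* Answer the covariance queries by averages over one half of the sample, and all other queries by averages over the other half. Given $\hat\Sigma$, each possible later query is determined by at most two candidates, a grid point, and a choice of sine or cosine. There are at most $(n2^n)^2$ times polynomially many of these. By Hoeffding's inequality and a union bound, a sample of size polynomial times $\log(2/p)$ answers all of them validly with probability at least $1-p$. ∎

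**Proof of Lemma 5:** Choose the entries above the diagonal independently and uniformly from $\{1,\dots,m\}$, and fix a signed sequence of length $\ell$. Each of the $\ell$ sums vanishes with probability at most $1/m$, so a given outside node is exceptional with probability at most $n/m$. Different outside nodes involve disjoint sets of entries, so these events are independent. The probability of $\ell$ or more exceptional nodes is thus at most $(n^2/m)^\ell$. There are at most $(2n)^\ell$ signed sequences of length $\ell$, and
$$\sum_{\ell\ge1}(2n^3/m)^\ell=\sum_{\ell\ge1}3^{-\ell}<1 .$$
So some choice of $A$ has the property. ∎

**Proof of Lemma 6:** The function $\psi$ is odd, with $|\psi|\le1$ and
$$|\psi(t)-\sin\gamma t|\le2\mu. \tag{7}$$
For standard normal $Z$ we have $E[Z\sin aZ]=ae^{-a^2/2}$, so the choice of $\mu$ gives $E[Z\psi(Z)]=0$. Hence $\phi\cdot(1\pm\psi)$ is a density with mean 0, variance 1, and third absolute moment $E|Z|^3<2$. The map from $\mathbf x$ to the residuals is triangular in the order $\pi$ and takes covariance $\Sigma$ to the identity. So $M_{\pi,\omega}$ has the form (1) and covariance $\Sigma$.

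Put $\alpha=\delta nm=1/(300n^5)$, so that $\alpha^2=\delta/(50n)$. Every submatrix of $\delta A$ has operator norm at most $\alpha$. The eigenvalues of $\Sigma$ therefore lie in $[1-\alpha,1+\alpha]$, and for $i,j\notin S$,
$$|\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}|\le2\alpha^2. \tag{8}$$
So all residual variances lie in $[1-2\alpha^2,1]$, and all partial correlations are at least $\delta-2\alpha^2\ge\delta/2\ge\lambda$. In particular the DAG is complete and Property 3 holds.

On $[0,\pi/\gamma]$ we have $\phi\ge0.39$. (Here $\pi$ is the usual constant.) By (7), the integral of $\phi\psi$ over this interval is at least $0.78/\gamma-2\mu\ge0.7/\gamma$. At one endpoint, the distribution function of a middle disturbance thus differs from $\Phi$ by at least $0.35/\gamma$. This exceeds $\lambda$ because $\gamma=7200n^{10}$. Finally, the total variation distance is
$$\tfrac12E|\psi(Z)|\ge\tfrac12E\sin^2(\gamma Z)-\mu\ge1/5 .$$
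∎

**Proof of Lemma 7:** Write $B=\binom{n-1}h$. Call a pair $z=(\pi,\sigma)$ *admissible* if $\sigma\in\{0,\pm1\}^n$ is non-zero and supported on the middle nodes of $\pi$. Let $|\sigma|$ be the size of its support, and define
$$\xi_z=\sum_j\sigma_j\mathbf a_j^\pi,\qquad f_z(\mathbf x)=e^{i\gamma\,\xi_z\cdot\mathbf x},\qquad \nu_z=\frac{2^{-|\sigma|}}{n!}.$$
The weights $\nu_z$ sum to less than $2^n$. The *label* of $z$ is the pair $(\sigma,Y)$, where $Y$ is the integer vector
$$Y_k=\sum_{j\text{ after }k\text{ in }\pi}A_{kj}\sigma_j .$$

*Different labels give nearly orthogonal functions.* Let $S$ be the set of predecessors of $j$, and let $\alpha$ be as in the previous proof. The regression coefficients of $x_j$ on $S$ are $(I+\delta A_{SS})^{-1}\delta A_{Sj}$. This vector is within $2\alpha^2$ of $\delta A_{Sj}$ in Euclidean norm. By (8), standardizing multiplies the residual by a factor in $[1,1+2\alpha^2]$. So $\mathbf a_j^\pi$ is within $5\alpha^2$ of the vector with entry $1$ at $j$, entries $-\delta A_{kj}$ at $k\in S$, and zeros elsewhere. Summing over $j$ gives
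$$\|\xi_z-(\sigma-\delta Y)\|_2\le5n\alpha^2=\delta/10 .$$

Since $Y$ is integral and $|\delta Y_k|\le\alpha$, the vectors $\sigma-\delta Y$ of different labels are at least $\delta$ apart. If $z$ and $z'$ have different labels, then $\xi=\xi_z-\xi_{z'}$ has norm at least $0.8\,\delta$. Hence $\xi^T\Sigma\xi\ge\delta^2/2$, and
$$|E_0\,f_z\overline{f_{z'}}|=\exp(-\gamma^2\xi^T\Sigma\xi/2)\le e^{-4n^2}. \tag{9}$$

*Each label has total weight at most $1/(2B)$.* Fix a label $(\sigma,Y)$, and let $\ell=|\sigma|$. Draw $\pi$ uniformly, and condition on the relative order $j_1,\dots,j_\ell$ of the support of $\sigma$. We bound the probability that $(\pi,\sigma)$ is admissible and has this label.

Suppose that it does, and let $O$ be the set of nodes after $j_\ell$. A node $k\in O$ has $Y_k=0$. For a node $k$ outside both $O$ and the support, $Y_k$ is one of the sums in Lemma 5. So a non-exceptional node outside the support belongs to $O$ exactly when $Y_k=0$. There are at most $\ell-1$ exceptional nodes, and they are fixed by the conditioning. This leaves at most $2^{\ell-1}$ possibilities for $O$. Since $j_\ell$ is a middle node, we need only count those whose size $d$ satisfies $h\le d\le n-1-h$.

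Each of these possibilities has conditional probability
$$\frac{d!\,(n-1-d)!/(\ell-1)!}{n!/\ell!}=\frac{\ell}{n\binom{n-1}{d}}\le\frac1B .$$
The total weight of the label is therefore at most $2^{-\ell}\,2^{\ell-1}/B=1/(2B)$.

*A Bessel inequality.* Consider the positive semidefinite operator $\sum_z\nu_z\,f_z\otimes\overline{f_z}$ on $L^2(\mathcal N(0,\Sigma))$. It has the same non-zero eigenvalues as the matrix with entries $\nu_{z'}E_0\,\overline{f_z}f_{z'}$. Its norm is thus at most the largest absolute row sum of that matrix. In row $z$, the columns with the label of $z$ contribute at most $1/(2B)$. By (9), the others contribute at most $2^ne^{-4n^2}$. As $|q|\le1$, $B\le2^n$ and $n\ge2$,
$$\sum_z\nu_z\,|E_0\,qf_z|^2\le\frac1{2B}+2^ne^{-4n^2}\le\frac{0.51}B. \tag{10}$$

*Expanding the density.* Let $\tilde E_{\pi,\omega}$ be expectation in the model obtained by replacing $\psi(t)$ with $\sin\gamma t$. Its density relative to $\mathcal N(0,\Sigma)$ is
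$$\prod_{j\text{ middle}}\bigl(1+\omega_j\sin(\gamma\,\mathbf a_j^\pi\cdot\mathbf x)\bigr).$$
Expand the product. The monomials in $\omega$ are orthonormal, so the average of $(\tilde E_{\pi,\omega}q-E_0q)^2$ over $\omega$ equals
$$\sum_K\Bigl(E_0\Bigl[q\prod_{j\in K}\sin(\gamma\,\mathbf a_j^\pi\cdot\mathbf x)\Bigr]\Bigr)^2,$$
where $K$ ranges over the non-empty sets of middle nodes.

The product of sines over $K$ is a combination of the $2^{|K|}$ functions $f_{(\pi,\sigma)}$ for which $\sigma$ has support $K$. Each coefficient has modulus $2^{-|K|}$. By the Cauchy–Schwarz inequality, the term for $K$ is at most $2^{-|K|}\sum_\sigma|E_0\,qf_{(\pi,\sigma)}|^2$, the sum being over these $\sigma$. Summing over $K$ and averaging over $\pi$ gives the left side of (10).

Finally, (7) shows that each of the at most $n$ altered disturbance densities changes by at most $2\mu$ in $L^1$. Hence $|E_{\pi,\omega}q-\tilde E_{\pi,\omega}q|\le2n\mu\le\frac14\,2^{-n/2}$. The root mean square of $E_{\pi,\omega}q-E_0q$ is therefore at most $(\sqrt{0.51}+\frac14)B^{-1/2}\le B^{-1/2}$. ∎

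**Proof of Theorem 2:** By Lemma 6, the models $M_{\pi,\omega}$ have the stated properties. Draw one uniformly. Answer each query $q$ by $E_0q$ when this is valid, and by the exact expectation otherwise.

Suppose that the algorithm makes at most $Q$ queries, and fix its random choices. Run it for up to $Q$ queries with every query $q$ answered by $E_0q$. This run determines a list of queries and at most one output $(k,l)$, and neither depends on the model.

By Lemma 7 and Markov's inequality, with $B=\binom{n-1}{h}$, the probability that some answer in this run is invalid for the drawn model is at most $Q/(\tau^2B)$. Outside that event, the actual run coincides with this one. The output $(k,l)$ is correct only if $k$ precedes $l$ in $\pi$, which has probability at most $1/2$.

Averaging over the random choices of the algorithm, its success probability is at most $1/2+Q/(\tau^2B)$. For this to reach $2/3$ we need $Q\ge\tau^2B/6$. Since $B=\frac{n-h}{n}\binom nh\ge\frac12\binom nh$, the theorem follows. ∎
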